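# Lower Bounds for Decomposable Submodular Function Minimization using Discrete Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $r$ submodular functions on $n$ elements is often minimized through total variation oracles for the summands, each simulated by $O(n)$ calls to a discrete minimization oracle. Kumar, Bach and Pock reduce this overhead in practice with a box constraint. We show that, for exact minimization with black-box oracles of unit cost, no method can remove it in the worst case. We construct instances with polynomially bounded integer values that a single sweep of their block coordinate ascent solves (for any prescribed box, after rescaling). On these instances every randomized algorithm needs $\Omega(rn)$ discrete calls, even if each call returns the lexicographically smallest dual certificate. For $r=2$, we then allow $G$ calls to the greedy algorithm besides $S$ discrete calls, and prove that $(S+1)(G+\log n)=\Omega(n)$. This trade-off is tight up to logarithmic factors. In particular, for polynomially bounded integer data, an exact total variation oracle costs $O(\sqrt n\log n)$ calls of the two kinds, and $\Omega(\sqrt n)$ calls can be necessary.

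## 1 Introduction

A function $F$ on the subsets of $V=\{1,\dots,n\}$ is submodular if $F(A)+F(B)\ge F(A\cap B)+F(A\cup B)$ for all $A,B$. All functions on $V$ below satisfy $F(\varnothing)=0$. In image segmentation and other large applications, submodular function minimization (SFM) takes the form

$$\min_{A\subseteq V}\ F(A):=\sum_{i=1}^r F_i(A), \tag{1}$$

where each summand comes with its own solver.

Two kinds of solver are in common use. For $u\in\mathbb R^n$, write $u(A)=\sum_{j\in A}u_j$. The *discrete oracle* ${\rm SFMD}_i(u)$ minimizes $F_i(A)-u(A)$. The *total variation (TV) oracle* returns

$$ {\rm SFMC}_i(u)=\mathop{\rm argmin}_{w\in[-\varepsilon,\varepsilon]^n}\ f_i(w)-u^\top w+\tfrac12\|w\|_2^2, \tag{2}$$

where $f_i$ is the Lovász extension of $F_i$. The classical choice is $\varepsilon=\infty$. Divide-and-conquer [8, 9] computes (2) with $O(n)$ discrete calls.

Kumar, Bach and Pock [14] point out that (1) needs only the signs of the continuous solution. They take a finite $\varepsilon$, so that levels far from zero are never computed, and report large savings in discrete calls. Their worst-case count is still of order $n$ per TV call. We ask whether another regularizer, or an entirely different algorithm, can guarantee a saving.

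**Problem setting and approach.** We count oracle calls and allow unlimited computation. Showing that (2) is expensive would not answer the question, since an algorithm for (1) need not solve (2). We therefore prove lower bounds for (1) itself, on instances that one TV call per summand solves.

The main step is to build functions for which a discrete call reveals little. The call returns a set and a dual certificate with $n$ real coordinates. For our functions, the set has few possible values, and the certificate is determined by the query and the optimal value. One TV call, in contrast, reveals the whole function.

**Related work.** Algorithms based on TV oracles appear in [6, 12, 16]. The lower bound in [16] concerns the convergence rate of alternating projections. Ene, Nguyen and Végh [7] note that the discrete and TV oracles reduce to each other, with a linear overhead in one direction. Discrete oracles are used directly by Kumar and Bach [13] and by Axiotis et al. [1]. We know of no earlier published lower bound separating the two oracles for problem (1).

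Without minimization oracles, Chakrabarty, Lee, Sidford and Wong [5] proved that SFM needs $\Omega(n)$ greedy calls, using a function of Harvey [10]. That function is our building block in Section 3.3. Joining hidden pieces with a large term that restores submodularity is an idea also used by Chakrabarty, Graur, Jiang and Sidford [4]. Lowering a strictly submodular function at one hidden set is a standard device. Our main upper bound combines bisection on the level parameter, as in [1, 11], with cutting planes [3, 15].

**Contributions.** The first three results below concern polynomially bounded integer data.

- On instances solved by one sweep of the method of [14], any algorithm that uses only discrete calls needs more than $(r-1)(n-1)/8$ of them (Proposition 4). Running that sweep with plain divide-and-conquer is thus optimal up to a constant on this class.
- For $r=2$, a lower bound remains when the algorithm may also compute subgradients by the greedy algorithm. With $S$ discrete and $G$ greedy calls, we have $(S+1)(G+\log n)=\Omega(n)$ (Proposition 5 and Corollary 6).
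- For every $1\le\ell\le n$, a TV oracle can be computed exactly with $O((n/\ell)\log n)$ discrete and $O(\ell\log n)$ greedy calls (Proposition 7). This matches the whole trade-off up to logarithmic factors.
- The dual certificates required in [14] are much cheaper. One can be approximated from a number of minimizers that is logarithmic in the accuracy (Proposition 8).

The lower bounds have three restrictions. First, they concern exact minimization. Second, every call has unit cost, so they do not cover solvers that process many disjoint subproblems for the price of one, as max-flow codes can. Third, the oracle returns the lexicographically smallest certificate. They therefore apply to every algorithm that must work with arbitrary valid certificates. Some such convention is needed, because an oracle returning the certificate closest to $u$ is already a TV oracle.

## 2 Review of Submodular Function Minimization and its Oracles

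The facts on base polytopes and total variation used here are classical; see [2], in particular Chapters 8 and 10.

**Base polytope.** Let $B(F)=\{s\in\mathbb R^n: s(V)=F(V),\ s(A)\le F(A)\ \text{for all }A\}$. For a base $s\in B(F)$, the *slack* of $A$ is $\sigma(A)=F(A)-s(A)$, and $A$ is *tight* if its slack is zero. For $x\ne y$, define

$$\kappa_F(x,y)=\min_{A\subseteq V\setminus\{x,y\}}\ F(A+x)+F(A+y)-F(A)-F(A+x+y).$$

The function $F$ is submodular if and only if $\kappa_F\ge0$. The quantity $F(X)+F(Y)-F(X\cap Y)-F(X\cup Y)$ telescopes into one such second difference for each pair in $(X\setminus Y)\times(Y\setminus X)$. Hence, for submodular $F$ and any base,

$$\sigma(X)+\sigma(Y)\ \ge\ \kappa_F(x,y)\qquad\text{if }x\in X\setminus Y,\ y\in Y\setminus X. \tag{3}$$

**Discrete and greedy oracles.** Write $z_-(V)=\sum_j\min(z_j,0)$. Edmonds' duality theorem states that

$$\min_{A\subseteq V}F(A)-u(A)=\max_{s\in B(F)}(s-u)_-(V). \tag{4}$$

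The maximizers, called *certificates*, form a polytope.

A *discrete call* ${\rm SFMD}_i(u)$ returns the smallest minimizer $A$ of $F_i-u$, the value $F_i(A)$, and the lexicographically smallest certificate. Large entries of $u$ force elements in or out, so one call can also evaluate $F_i$ or minimize it over an interval of sets.

A *greedy call* takes an ordering of $V$ and returns the values of $F_i$ on all its prefixes. Their successive differences form a base for which all these prefixes are tight. This base is a subgradient of $f_i$ at any vector that is nonincreasing along the ordering.

**Total variation.** Let $s$ be the Euclidean projection of $u$ on $B(F)$, and let $w=u-s$.

- **(T1)** A base $s'$ equals $s$ if and only if all sets $\{u-s'>\alpha\}$, $\alpha\in\mathbb R$, are tight for $s'$.
- **(T2)** The set $\{w>\alpha\}$ is the smallest minimizer of $F(A)-u(A)+\alpha|A|$, and $s$ is a certificate in (4).
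- **(T3)** The solution of (2) is $w$ clipped to $[-\varepsilon,\varepsilon]$.

For (T3), note that clipping creates no new level set. So $s$ remains a subgradient at the clipped vector, and the part removed by clipping is normal to the box.

**Block coordinate ascent.** Started from zero, the first sweep of the method of [14] computes, for $i=1,\dots,r$,

$$u_i=-\sum_{k<i}s_k,\qquad w_i={\rm SFMC}_i(u_i),\qquad s_i=u_i-w_i .$$

We say that an instance is *solved in one sweep* if $s_i\in B(F_i)$ for all $i$ and

$$F(\{w_r>0\})=(s_1+\dots+s_r)_-(V).$$

The discrete duality gap is then zero, so $\{w_r>0\}$ minimizes $F$.

**Proposition 1.** *Let $\varepsilon\ge1$ and $F(V)=0$, and suppose that $s_i\in B(F_i)$ for $i<r$. Suppose that $F_r-u_r$ is nonnegative except at one set $A^\star$, where both $F_r-u_r$ and $F$ equal $-1$. Then $A^\star$ is the unique minimizer of $F$, and the instance is solved in one sweep.*

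**Proof.** Uniqueness follows from $F\ge F_r-u_r$. Let $p$ be the projection of $u_r$ on $B(F_r)$ and let $s=p-u_r$. Then $s(V)=F(V)=0$, and $s_-(V)=-1$ by (T2). Hence $\|s\|_\infty\le1$ and no clipping occurs. So $s_r=p$, $s=\sum_i s_i$, and $\{w_r>0\}=A^\star$ by (T2). ∎

## 3 Lower Bounds for Submodular Function Minimization with Discrete Oracles

Section 3.1 bounds the information carried by one discrete call. Section 3.2 applies this bound to $r$ summands, and Section 3.3 adds greedy calls.

### 3.1 Single submodular function

Split $V$ into consecutive nonempty intervals $V_0,\dots,V_{m+1}$, called *blocks*, with $V_0=\{1\}$ and $V_{m+1}=\{n\}$. Let $P_b=V_0\cup\dots\cup V_b$ and $P_{-1}=\varnothing$. Define the directed cut function

$$C(A)=\#\{(x,y):\ x\in A,\ y\notin A,\ y\text{ lies in an earlier block than }x\}.$$

It vanishes exactly on the family

$$\mathcal L=\{P_{b-1}\cup X:\ 0\le b\le m+1,\ X\subseteq V_b\}.$$

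Fix $L>0$ and $K\ge6L$. Call $\phi:2^V\to[-L,L]$ *admissible* if:

- $\phi(\varnothing)=\phi(V)=0$, and $\phi(A)=L$ for all $A\notin\mathcal L$;
- for each $b$, the map $X\mapsto\phi(P_{b-1}\cup X)$ is submodular on the subsets of $V_b$.

Set $F_\phi=KC+\phi$. The blocks and $K$ are known to the algorithm, while $\phi$ is hidden.

**Proposition 2.** *Fix a query $u\in\mathbb R^n$.*

*(a) For admissible $\phi$, the function $F_\phi$ is submodular, and $\kappa_{F_\phi}(x,y)\ge K-4L$ when $x$ and $y$ lie in different blocks.*

*(b) If $\phi,\phi'$ are admissible and $\min(F_\phi-u)=\min(F_{\phi'}-u)$, then the two lexicographically smallest certificates coincide.*

*(c) Let $\phi$ range over admissible functions whose values on $\mathcal L$ lie in a fixed set of size $q$. Then the discrete call at $u$ has at most $q|\mathcal L|+1$ possible answers.*

*These statements remain true if a fixed modular function is added to every $F_\phi$.*

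**Proof.** (a) Consider a second difference at $A,x,y$. If $x$ and $y$ lie in different blocks, $KC$ contributes $K$ and $\phi$ contributes at least $-4L$.

If $x,y\in V_b$, then $C$ contributes zero. When $A\setminus V_b=P_{b-1}$, the contribution of $\phi$ is nonnegative by admissibility. Otherwise $A+x$ and $A+y$ lie outside $\mathcal L$, since each meets $V_b$ in a nonempty proper subset. The contribution is then $2L-\phi(A)-\phi(A+x+y)\ge0$.

(b) Let $\mu$ be the common minimum. Let $s$ be the lexicographically smallest certificate for $F_\phi$, with slack $\sigma$, and put $z=s-u$. We claim that

$$Y\in\mathcal L\setminus\{\varnothing,V\}\ \text{ and }\ \sigma(Y)<2L\quad\Longrightarrow\quad z(Y)=\mu. \tag{5}$$

Such a set $Y$ contains $1$ and does not contain $n$. Take $y\in Y$ and $x\notin Y$, with $y=1$ or $x=n$. Then $y<x$, and they lie in different blocks. By (3) and (a), every set $X$ that contains $x$ but not $y$ satisfies

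$$\sigma(X)\ge K-4L-\sigma(Y)>0 .$$

Hence $s+\delta(e_x-e_y)$ is a base for all small $\delta>0$. It is lexicographically smaller than $s$, so it is not a certificate. For small $\delta$, this move changes the dual objective in (4) by

$$\delta\,\mathbf 1[z_x<0]-\delta\,\mathbf 1[z_y\le0].$$

The change must be negative, so $z_x\ge0$ and $z_y\le0$. Letting $x$ vary with $y=1$, and $y$ vary with $x=n$, we find that $z\le0$ on $Y$ and $z\ge0$ outside $Y$. Thus $z(Y)=z_-(V)=\mu$, which proves (5).

We now check that $s(Y)\le F_{\phi'}(Y)$ for every $Y$.

- If $Y\notin\mathcal L$ or $Y\in\{\varnothing,V\}$, then $F_{\phi'}(Y)=F_\phi(Y)$.
- If $\sigma(Y)\ge2L$, then $F_{\phi'}(Y)\ge F_\phi(Y)-2L\ge s(Y)$.
- In the remaining case, (5) gives $s(Y)=u(Y)+\mu\le F_{\phi'}(Y)$.

So $s\in B(F_{\phi'})$. Its dual value is $\mu$, so it is a certificate for $F_{\phi'}$. By symmetry, the smallest certificate for $F_{\phi'}$ is also a certificate for $F_\phi$. The two smallest certificates are therefore equal.

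(c) By (b), the answer is determined by the returned set $A$ and the value $\phi(A)$. There are at most $q|\mathcal L|$ such pairs with $A\in\mathcal L$. If $A\notin\mathcal L$, then $A$ is the smallest minimizer of $KC+L-u$ among the sets outside $\mathcal L$. This set does not depend on $\phi$.

Finally, adding a fixed modular function only translates the queries and the bases. ∎

### 3.2 Sum of submodular functions

Both lower bounds compare a random *reference* instance with a *planted* one, obtained by lowering a single value by $1$. To notice the change, an algorithm must in effect guess a hidden variable. The next statement shows that a short transcript cannot help to guess many of them.

**Proposition 3.** *Let $\xi_1,\dots,\xi_N$ be independent, each uniform on a set of size $W$. Let $\Theta$ be a function of $\xi$ with at most $D$ values. Suppose that each value of $\Theta$ determines lists $\Lambda_1,\dots,\Lambda_N$, each of size at most $T\le W$. If $k^\star$ is uniform on $\{1,\dots,N\}$ and independent of $\xi$, then*

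$$\mathbb P(\xi_{k^\star}\in\Lambda_{k^\star})\le\tfrac14+D\,2^N\,(T/W)^{N/4}.$$

**Proof.** Fix the lists attached to one value of $\Theta$, and fix a set of at least $N/4$ indices. The probability that $\xi_k\in\Lambda_k$ for all these indices is at most $(T/W)^{N/4}$. By a union bound, outside an event of probability $D2^N(T/W)^{N/4}$, fewer than $N/4$ of the actual lists contain their variable. ∎

**Proposition 4.** *Let $r\ge2$ and $n\ge32$. There is a distribution on instances of (1), with integer values bounded by $(rn)^{O(1)}$, such that:*

*(a) every instance is solved in one sweep for all $\varepsilon\in[2(rn)^6,\infty]$;*

*(b) every randomized algorithm that uses only discrete calls, and at most $(r-1)(n-1)/8$ of them, finds a minimizer with probability less than $1/3$.*

**Proof.** *Construction.* Use singleton blocks, so that $\mathcal L$ consists of the prefixes $[j]=\{1,\dots,j\}$, $0\le j\le n$. Put

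$$N=(r-1)(n-1),\qquad W=(rn)^5,\qquad L=rW,\qquad K=6Ln,\qquad \tau_j=2L(n-j).$$

For $1\le i<r$ and $1\le j<n$, draw $\xi_{ij}$ independently and uniformly from $\{1,\dots,W\}$. Let $\xi_{rj}=-\sum_{i<r}\xi_{ij}$. Let $\phi_i$ be the admissible function with $\phi_i([j])=\xi_{ij}$. The reference instance is

$$F_1=KC+\phi_1-\tau,\qquad F_i=KC+\phi_i\quad(1<i<r),\qquad F_r=KC+\phi_r+\tau .$$

Draw $(i^\star,j^\star)$ uniformly among the $N$ pairs, independently of $\xi$, and lower $\phi_{i^\star}([j^\star])$ by $1$. This gives the planted instance, which is the one in the statement. All the $\phi_i$ remain admissible. The sum $F$ vanishes on all prefixes except $A^\star=[j^\star]$, where it equals $-1$.

*Proof of (a).* In the planted instance, let $a_i$ be the greedy base of $KC+\phi_i$ for the natural ordering. Its entries are $\phi_i([j])-\phi_i([j-1])$, so $\|a_i\|_\infty\le W$ for $i<r$.

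For $i<r$, the vector $\tau-\sum_{k\le i}a_k$ is therefore strictly decreasing, with entries at most $2Ln\le\varepsilon$ in absolute value. Its upper level sets are prefixes, which are tight for $a_i$. By (T1), (T3) and induction on $i$, the sweep produces $s_1=a_1-\tau$ and $s_i=a_i$ for $1<i<r$. Consequently

$$F_r-u_r=KC+\phi_r+\sum_{i<r}a_i .$$

This function equals $F$ on prefixes and is at least $K-Ln>0$ elsewhere. Proposition 1 applies.

*Proof of (b).* By fixing the random bits, we may assume that the algorithm is deterministic. Let $S\le N/8$ bound its number of calls, and let $\Theta$ be its transcript on the reference instance. By Proposition 2(c), each call has at most $(L+1)(n+1)+1\le2Ln$ possible answers. So $\Theta$ takes at most $D=(2(rn)^6)^{N/8}$ values.

Consider a call to $F_i$ in the reference run, with query $u$ and minimum $\mu$. Suppose that $i\ne i^\star$, or that $F_i([j^\star])-u([j^\star])>\mu+1$. Then planting changes neither the minimum nor the minimizers. By Proposition 2(b), it does not change the certificate either. The answer can therefore change only if $i=i^\star$ and

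$$\mu\le F_i([j^\star])-u([j^\star])\le\mu+1 .$$

For each possible $j^\star$, this condition confines $\xi_{ij^\star}$ to at most two integers determined by $\Theta$. Let $\Lambda_{ij}$ collect these integers over all calls. It has at most $2S\le rn$ elements.

If $\xi_{i^\star j^\star}\notin\Lambda_{i^\star j^\star}$, the planted run is identical to the reference run. The reference output is independent of $j^\star$, so it equals $[j^\star]$ with probability at most $1/(n-1)$. By Proposition 3, the success probability is at most

$$\frac1{n-1}+\frac14+\big(2(rn)^6\big)^{N/8}\,2^N\,(rn)^{-N}\ \le\ \frac1{31}+\frac14+2^{-3N/8}\ <\ \frac13,$$

where we used $rn\ge64$ and $N\ge31$. ∎

### 3.3 Greedy oracles for the special case $r=2$

In Section 3.2 the hidden numbers lie on a known chain, so one greedy call per summand would reveal them. We now hide a set in each block. A discrete call can reveal about one of these sets. A greedy call reaches all blocks, but reveals little about each.

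**Proposition 5.** *Let $n=m\ell+2\ge2^{16}$, where $\ell$ is even and $\ell\ge4\log_2n$. There is a distribution on pairs $(F_1,F_2)$, with integer values bounded by $n^5$, such that:*

*(a) every instance is solved in one sweep for all $\varepsilon\in[6n,\infty]$;*

*(b) a randomized algorithm finds a minimizer with probability less than $1/3$ if it is limited to*

- *$m/100$ discrete calls, $\ell/400$ greedy calls and $m\ell/100$ evaluations for $F_1$, and*
- *$n$ calls of any kind, including TV calls, for $F_2$.*

**Proof.** *Construction.* Let $V_1,\dots,V_m$ have size $\ell$, and put $L=\ell^2/2$ and $K=6Ln$. Draw independent uniform subsets $R_b\subset V_b$ of size $\ell/2$. Following [5, 10], define for $X\subseteq V_b$

$$h_b(X)=\mathbf 1[X\not\subseteq R_b]-\mathbf 1[X\supseteq R_b].$$

This function is submodular. It vanishes at $\varnothing$ and $V_b$, and equals $-1$ at $R_b$. Hence $\phi(P_{b-1}\cup X)=L\,h_b(X)$, for $1\le b\le m$, defines an admissible function. Let $\tau$ equal $3\ell(m+1-b)$ on $V_b$, for $0\le b\le m+1$, and let

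$$H(A)=2\sum_{b=1}^m|A\cap V_b|\,|V_b\setminus A| .$$

Draw $b^\star$ uniformly from $\{1,\dots,m\}$, independently of the sets $R_b$, and put $A^\star=P_{b^\star-1}\cup R_{b^\star}$. Define

$$F_1=KC+\phi-\tau,\qquad F_2^0=KC+H+\tau,\qquad F_2(A)=F_2^0(A)-\mathbf 1[A=A^\star].$$

The reference instance is $(F_1,F_2^0)$, and the planted instance is $(F_1,F_2)$. The function $F_2^0$ is not random. Its second differences equal $4$ within blocks and $K$ across blocks, so $F_2$ is submodular. Since $K\le3n^3$ and $C\le n^2/4$, all values are bounded by $n^5$.

*Proof of (a).* Let $a$ equal $-\ell$ on each $R_b$, $\ell$ on each $V_b\setminus R_b$, and $0$ at $1$ and $n$. It sums to zero on every block. For $X\subseteq V_b$,

$$a(X)=\ell\,|X\setminus R_b|-\ell\,|X\cap R_b|\le L\,h_b(X),$$

with equality at $\varnothing$, $R_b$ and $V_b$. Outside $\mathcal L$, we have $a(A)\le mL\le K$. Thus $a-\tau\in B(F_1)$.

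The nontrivial upper level sets of $\tau-a$ are the sets $P_b$ and $P_{b-1}\cup R_b$, which are tight. Moreover $\|\tau-a\|_\infty\le6n$. By (T1) and (T3), the sweep produces

$$w_1=\tau-a,\qquad s_1=a-\tau. \tag{6}$$

It follows that $F_2-u_2=KC+H+a-\mathbf 1[\,\cdot=A^\star]$. If $X\subseteq V_b$ has size $k$, then

$$2k(\ell-k)\ \ge\ \ell\min(k,\ell-k)\ \ge\ -a(X).$$

So $H+a\ge0$. At $A^\star$, both $F_2-u_2$ and $F$ equal $L-L-1=-1$. Proposition 1 applies.

*Proof of (b).* Fix a deterministic algorithm and run it on the reference instance. Note that $\ell\ge64$.

*Step 1: the number of transcripts.* Consider a greedy call to $F_1$ and a block $b$. Let $p$ be the first element of $V_b\setminus R_b$ in the queried ordering, and let $q$ be the last element of $R_b$. For every prefix $A$ of the ordering,

$$h_b(A\cap V_b)=\mathbf 1[p\in A]-\mathbf 1[q\in A].$$

Let $E_b$ collect the elements $p$, and $E_b'$ the elements $q$, over all greedy calls to $F_1$ in the run. In each of these calls, $p$ is the first element of $E_b$ in the ordering, and $q$ is the last element of $E_b'$. So these $2m$ sets determine the answer to every greedy query of the run.

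Each of these sets has at most $\ell/400$ elements. The number of choices for all of them is therefore at most

$$\Big(\sum_{k\le\ell/400}\binom\ell k\Big)^{2m}\le(400e)^{m\ell/200}\le2^{0.051\,m\ell}.$$

Once they are fixed, the run branches only at discrete calls to $F_1$ and at evaluations of $F_1$. An evaluation has at most three possible answers. By Proposition 2(c), a discrete call has at most $3(m2^\ell+2)+1\le2^{2\ell}$. The transcript $\Theta$ thus takes at most

$$D=2^{0.051\,m\ell}\cdot2^{0.02\,m\ell}\cdot3^{m\ell/100}\le2^{0.087\,m\ell}$$

values.

*Step 2: a call to the second function tests one chain.* We may treat an evaluation as part of a greedy call. Attach to each call to $F_2^0$ a base $s\in B(F_2^0)$: the certificate, the greedy base, or the projection of the query, according to the kind of call. By (3), two incomparable sets have slacks that sum to at least $4$. So the sets with slack at most $1$ form a chain.

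Suppose that $A^\star$ is not in this chain. Then $s\in B(F_2)\subseteq B(F_2^0)$, and $A^\star$ is tight for neither function. We check that planting leaves the answer unchanged.

- For a greedy call, all queried prefixes are tight, so none of them is $A^\star$.
- For a TV call, $s$ is also the projection on the smaller polytope $B(F_2)$.
- For a discrete call, (4) shows that the minimum $\mu$ is unchanged. The set of certificates can only shrink and still contains $s$, so $s$ remains the smallest one. Finally, $F_2(A^\star)-u(A^\star)>(s-u)(A^\star)\ge\mu$, so the minimizers are unchanged.

*Step 3: counting.* A chain has at most one set of size $|P_{b-1}|+\ell/2$. Each call to $F_2^0$ therefore supplies at most one candidate for $R_b$, and the output of the reference run supplies at most one more. These candidates form a list $\Lambda_b$ of size at most $T=n+1$, determined by $\Theta$.

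If $R_{b^\star}\notin\Lambda_{b^\star}$, the planted run equals the reference run and does not output $A^\star$. We apply Proposition 3 with $N=m$ and $W=\binom{\ell}{\ell/2}\ge2^\ell/(\ell+1)$. Since $n\le2^{\ell/4}$ and $\ell\ge64$, we have $T/W\le2^{-\ell/2}$. The success probability is at most

$$\frac14+2^{0.087\,m\ell}\cdot2^{m\ell/64}\cdot2^{-m\ell/8}\ \le\ \frac14+2^{-0.02\,m\ell}\ <\ \frac13 .\qquad∎$$

**Corollary 6.** *Let $n\ge2^{17}$ and $\varepsilon\in[6n,\infty]$. Consider an algorithm that accesses its input through at most $S$ discrete and $G$ greedy calls. Suppose that it performs one of the following tasks with probability at least $1/3$, on all integer-valued inputs bounded by $n^5$:*

*(a) minimize $F_1+F_2$, given that this instance is solved in one sweep;*

*(b) compute ${\rm SFMC}_1(0)$ with error at most $1$ in each coordinate.*

*Then $(S+1)(G+\log n)=\Omega(n)$. In particular, $S+G=\Omega(\sqrt n)$.*

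**Proof.** Let $\ell$ be the smallest even integer that is at least $\max(400G,4\log_2n)$. If $\ell>n-2$, the bound holds.

Otherwise let $m=\lfloor(n-2)/\ell\rfloor$, so that $m\ell\ge(n-2)/2$. Take the instances of Proposition 5 on $m\ell+2$ elements, and pad them with elements on which the functions do not depend. They are still solved in one sweep, and each call to a padded function is simulated by one call to the original.

In case (b), Eq. (6) shows that a correct output reveals every $R_b$. One further greedy call to $F_2$ then finds $A^\star$.

If $S\le m/100$, either algorithm would contradict Proposition 5(b). Hence $S\ell>(n-2)/200$, and $\ell=O(G+\log n)$ gives the claim. ∎

**Choice of the box.** The thresholds on $\varepsilon$ above are only a normalization. Multiplying all summands by $\lambda>0$ multiplies the thresholds by $\lambda$ and preserves the lower bounds for minimization. Every prescribed $\varepsilon>0$ is thus covered.

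The choice of $\varepsilon$ suggested in [14] depends on the quantities

$$\Delta_i^2=\sum_{j\in V}\big[F_i(\{j\})+F_i(V\setminus\{j\})-F_i(V)\big]^2 .$$

By (3) and Proposition 2(a), $\Delta_1/\sqrt n\ge K-4L$. Apart from the bounds on the values, our proofs hold for every $K\ge6Ln$, with the same thresholds. The lower bounds therefore persist for boxes that are arbitrarily small compared with $\Delta_1/\sqrt n$.

## 4 Tightness of the Analysis

A sweep implemented by divide-and-conquer uses $O(rn)$ discrete calls, which matches Proposition 4. We now match Corollary 6. We drop the index $i$ and absorb the query into $F$, so that $u=0$. We assume that $n\ge2$ and $|F|\le M$. All bases then have entries in $[-2M,2M]$, so we may replace $\varepsilon$ by $\min(\varepsilon,2M)$.

Let $w$ be the unconstrained TV solution and let $A^\alpha=\{w>\alpha\}$. By (T2), one discrete call computes $A^\alpha$. The *cell* of an interval $(\alpha,\beta]$ is $U=A^\alpha\setminus A^\beta$. It carries the function $F^U(X)=F(A^\beta\cup X)-F(A^\beta)$, with Lovász extension $f^U$.

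> **Algorithm 1. From discrete and greedy calls to SFMC**
>
> **Input:** a cell size $\ell$ and an accuracy $\delta$.
>
> 1. Compute $A^\varepsilon$ and $A^{-\varepsilon}$. Output $\varepsilon$ on $A^\varepsilon$ and $-\varepsilon$ outside $A^{-\varepsilon}$.
> 2. Starting from $(-\varepsilon,\varepsilon]$, bisect every interval that is longer than $\delta$ and whose cell has more than $\ell$ elements.
> 3. On each final cell with more than $\ell$ elements, output the upper endpoint of its interval.
> 4. On all other nonempty cells $U$ simultaneously, minimize $f^U(v)+\frac12\|v\|_2^2$ over $[-\varepsilon,\varepsilon]^U$ to accuracy $\delta^2/2$ by the center of gravity method.

**Proposition 7.** *Let $1\le\ell\le n$ and $0<\delta\le M$. Algorithm 1 solves (2) with error at most $\delta$ in each coordinate. It uses*

$$O\Big(\frac n\ell\log\frac{nM}\delta\Big)\ \text{discrete calls}\qquad\text{and}\qquad O\Big(\ell\log\frac{nM}\delta\Big)\ \text{greedy calls},$$

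*and needs no certificates. If $F$ is integer-valued, taking $\delta=1/(3n^2)$ and rounding gives the exact solution.*

**Proof.** Step 1 is exact by (T3), and step 3 has error at most $\delta$. In step 2, cells of equal depth are disjoint, so at most $n/\ell$ of them are split at each depth. The depth is $O(\log(nM/\delta))$. This gives the first count.

Consider a cell $U$ in step 4. The sets $A^\alpha$ and $A^\beta$, and all upper level sets between them, are tight for the base $-w$. Hence $-w_U\in B(F^U)$, and by (T1) and (T3) the minimizer in step 4 is $w_U$. By strong convexity, an objective error of $\delta^2/2$ gives a distance of at most $\delta$.

For a convex function bounded by $B$ in absolute value on a convex body of dimension $d$, the center of gravity method has error at most $2B(1-1/e)^{t/d}$ after $t$ value and subgradient queries [3, Theorem 2.1]. Here $d\le\ell$ and $B\le6\ell M^2$. So $O(\ell\log(nM/\delta))$ queries suffice for each cell.

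One greedy call to $F$ answers one query for every cell. To see this, list $A^\varepsilon$ first, then the cells by decreasing level, and then the remaining elements. Within each cell of step 4, use the ordering required by its current query. The prefixes ending in $U$ have the form $A^\beta\cup X$, so the call returns the greedy base of $F^U$. This gives the second count.

Finally, suppose that $F$ is integer-valued. Since level sets are tight, each $w_j$ is a fraction with denominator at most $n$. Distinct such fractions differ by at least $1/n^2$, so rounding recovers the coordinates computed in steps 3 and 4. ∎

Consider now a pair with polynomially bounded integer values that is solved in one sweep. Proposition 7 computes $w_1$ exactly, and one more discrete call returns $\{w_2>0\}$. The trade-off of Corollary 6 is thus attained within a factor $O(\log^2n)$ for both of its tasks. Taking $\ell=\lceil\sqrt n\rceil$ places their total complexity between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.

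**Cost of dual certificates.** By (T2), an unconstrained TV oracle yields one particular certificate. If any certificate will do, an elementary scaling argument is much faster.

**Proposition 8.** *Let $0<\delta\le M$. A vector within $\delta$ of a certificate, in each coordinate, can be computed with $1+2\lceil\log_2(2M/\delta)\rceil$ discrete calls that return only the smallest minimizer.*

**Proof.** We first show that one call halves the side of a cube that meets a base polytope. Suppose that the cube with center $c$ and side $2\rho$ contains a base $s$. Let $p$ be the projection of $c$ on the polytope.

The set $X$ on which $c-p$ is largest is tight for $p$. Hence $p(X)\ge s(X)\ge c(X)-\rho|X|$, which gives $c-p\le\rho$ in every coordinate. The set on which $c-p$ is smallest has a tight complement, which gives $c-p\ge-\rho$ in the same way. So $p$ lies in the cube. The call with query $c$ returns $\{c-p>0\}$, and this identifies a subcube of side $\rho$ that contains $p$.

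Now compute $A=\{w>0\}$ with one call. Since $A$ is tight for $-w$, the restriction of $F$ to $A$ has a base in $[-2M,0]^A$. Likewise, the contraction $X\mapsto F(A\cup X)-F(A)$ has a base in $[0,2M]^{V\setminus A}$. Any two such bases concatenate to a base $s$ of $F$ with $s_-(V)=s(A)=F(A)$, which is a certificate.

It remains to halve each of the two cubes $\lceil\log_2(2M/\delta)\rceil$ times. A call to the restriction or the contraction is a call to $F$ with entries $\pm3M$ on the fixed elements. ∎

## 5 Conclusion

For exact minimization with unit-cost black-box oracles, the savings observed in [14] cannot become a worst-case guarantee. On our instances, no regularizer, warm start or active-set rule that uses only discrete calls gains more than a constant factor over one sweep of divide-and-conquer. Greedy calls do help. For polynomially bounded integer data, they reduce the worst-case price of a TV oracle from $n$ to $\sqrt n$ calls, up to a logarithmic factor, and no further.

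Our hard functions are perturbations of cut functions, and we do not know whether the same trade-off holds for cut functions themselves. Its dependence on $r$, when greedy calls are allowed, also remains open.
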